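\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diver}{div}

\title{Ordering and Drift of a Gradient Diffusion\\ from One Pooled Snapshot Far from Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudotime methods order states sampled at unrecorded times and read dynamics off the ordering. We justify this, at the population level and without a manifold hypothesis, for gradient-flow SDEs with known constant noise, a potential of bounded Hessian, and a point or isotropic Gaussian initial state. Let $N$ be a large number that bounds the dimension and the squared initial force, and suppose that the rate of entropy production stays above a fixed multiple of $N$. High dimension and weak noise both provide examples. For a smooth positive sampling density on a bounded window, we prove that the first nontrivial eigenfunction of the snapshot's diffusion-maps operator recovers the hidden order. Away from the ends of the window, the resulting times have mean squared error $O(\log N/N)$, which is optimal up to the logarithm. In the same region, an explicit Ordered Diffusion Kernel generator built from this ordering has the true drift up to a mean error $O(\log N)$, while the drift may have size $\sqrt N$. We then consider two potentials of this class with the same snapshot and the same sampling density. If that density is exactly exponential from some time inside the window onwards, their drifts are equal. On a bounded window, their path laws up to any fixed earlier time differ by relative entropy $O(e^{-cN^{1/3}})$, and the drifts are equal if the potentials differ by a quadratic. A weaker stability estimate holds on a bounded window with no lower bound on the entropy production.
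\end{abstract}

\section{Introduction}

Destructive measurements, such as single-cell RNA sequencing, return a cloud of states with no trajectories and often with no time labels. The usual response is to sort the samples by a pseudotime \cite{trapnell}, frequently built from diffusion maps \cite{coifman,haghverdi}. Soulsby et al.\ \cite{odk} turned this practice into a model of the dynamics. Their Ordered Diffusion Kernels (ODKs) convert an ordering function and a speed into the generator of an SDE. Their $L_q$ objective fits such a generator to a pooled snapshot, given only the initial state and the distribution of the sampling times. This programme leaves two questions open. Does an ordering computed from the snapshot agree with time? And does the snapshot determine the dynamics, as they conjecture for gradient flows with constant noise?

Guarantees for spectral orderings have been obtained for points that lie on a curve, possibly corrupted by observation noise \cite{tomography,khoo,wu}. A diffusion with noise in all $n$ coordinates is not of this form: its snapshot has full support, the noise feeds back through the drift, and the mean need not move at all. Warren et al.\ \cite{warren} recover the order along a curve of probability measures, but there each observation is a measure or a batch of samples. Here each observation is a single state.

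Identifiability is much better understood when the samples carry time labels. The marginals determine a gradient drift when the noise is known \cite{hashimoto,lavenant}, and out of equilibrium they also determine a constant noise level \cite{guan}. Recent work treats more general coefficients \cite{nguyen,yu}. Without labels, the population balance method of Weinreb et al.\ \cite{weinreb} recovers a potential when the sources and sinks are known as functions of the state. In our setting this covers exponential sampling times, for which the problem is linear. For other sampling laws the effective sink depends on the unknown age of a sample, and the problem is nonlinear and nonlocal.

We address both questions in the regime of large entropy production. The mechanism is that the free energy of the population decreases at a rate of order $N$, while the free energy of a single sample fluctuates only by order $\sqrt N$. Each sample therefore carries its own time, to accuracy $N^{-1/2}$. This clock involves the unknown potential, and the first task is to show that the snapshot reveals it. We prove that the bottom of the spectrum of the snapshot is governed by a one-dimensional problem in the hidden time. The second task is to pass from approximate times to exact uniqueness. We prove that the uncertainty left in the times is too small to conceal any change in the potential, even a change confined to the far tails of the data.

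Several ingredients have precedents. Kadkhodaie et al.\ \cite{blind} show that one high-dimensional sample reveals the level of Gaussian noise added to low-dimensional data. Salez \cite{salez} bounds fluctuations of the log-density by the entropy production in his work on cutoff. The relation between dissipation and precision is in the spirit of \cite{barato}. Our lower bound on the spectrum is a two-scale variance decomposition, as in \cite{govw}. Converting ranks into times is the idea of ergodic rate analysis \cite{kafri}, and our final iteration is Widman's hole-filling argument \cite{widman}.

In section \ref{sec:setup} we state the assumptions and define the spectral ordering. Section \ref{sec:main} gives the results on ordering, drift, identifiability and stability. Section \ref{sec:examples} verifies the assumptions in several regimes. The proofs of the main theorems are in Appendix \ref{app}.

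\section{Problem Setup}\label{sec:setup}

\subsection{Sampling of the Data}

After translating and rescaling space, a gradient flow with known constant isotropic noise takes the form
\begin{equation}\label{eq:sde}
\mathrm dX_t=-\nabla U(X_t)\dd t+\sqrt2\dd W_t,\qquad X_0\sim\mathcal N(0,\sigma^2I_n).
\end{equation}
We assume $0\le\sigma\le1$, so a point source is allowed, and write $p_t$ for the density of $X_t$. A sample is $X=X_\tau$, where $\tau$ is an unobserved independent time with density $r$ and distribution function $R$. The \emph{snapshot} is the density of $X$,
\begin{equation}
q(x)=\int_0^\infty r(t)p_t(x)\dd t .
\end{equation}
Fix $T>0$. We always assume that $r$ is $C^2$ and strictly positive on $[0,T]$, and that it is of one of two types.
\begin{itemize}[noitemsep]
\item \emph{Bounded type:} $r=0$ on $(T,\infty)$. This includes the uniform and truncated Gaussian mixture laws of \cite{odk}.
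\item \emph{Exponential-tail type:} $r(t)=r(T_1)e^{-\nu(t-T_1)}$ for all $t\ge T_1$, for some $T_1<T$ and $\nu>0$. The shape of $r$ before $T_1$ is otherwise unrestricted.
\end{itemize}

The free energy and the rate of entropy production are
\begin{equation}
F(t)=\int\varphi_t\,p_t,\qquad I(t)=\int|\nabla\varphi_t|^2p_t=-\dot F(t),\qquad\text{where}\quad\varphi_t\coloneqq\log p_t+U .
\end{equation}

\begin{definition}[Active Potentials]
Fix $L,\kappa>0$. For $N\ge n$, let $\cU_N$ be the set of smooth $U:\R^n\to\R$ with $\|\nabla^2U\|_{\mathrm{op}}\le L$ everywhere and $|\nabla U(0)|^2\le N$. We call $U\in\cU_N$ \emph{active} if $I(t)\ge\kappa N$ for all $t\in(0,T]$.
\end{definition}

No convexity or confinement is assumed. The constants $C,c,N_0$ below depend only on $L,T,r$, and on $\kappa$ where activity is assumed. In particular they do not depend on $n$, $\sigma$ or $U$.

\subsection{The Spectral Ordering Function}

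Diffusion maps with normalisation $\alpha=\frac12$ approximate the operator $\Delta_q=\Delta+\nabla\log q\cdot\nabla$ \cite{coifman}. We define $-\Delta_q$ on $L^2(q)$ through the closed form
\begin{equation}
\cE(g)=\int|\nabla g|^2q,\qquad g\in H^1_{\mathrm{loc}}\cap L^2(q),\quad\nabla g\in L^2(q).
\end{equation}
Our ordering function $l$ is the eigenfunction of its smallest nonzero eigenvalue $\lambda$, with $\int l^2q=1$. Its existence is part of Theorem \ref{thm:order}. It depends on the snapshot alone and is defined up to sign.

Let $l^*$ be the quantile function of $l(X)$ and let $\hat u$ be the rank of $l(X)$, with ties broken at random. Thus $\hat u$ is uniform on $[0,1]$ and $l(X)=l^*(\hat u)$. When $r$ is known, the rank is converted to a time by $\hat t=R^{-1}(\hat u)$.

\section{Main Results}\label{sec:main}

\subsection{Recovering the Ordering}

\begin{theorem}[Consistency of the Spectral Ordering]\label{thm:order}
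Let $r$ be of bounded type, let $U\in\cU_N$ be active, and let $N\ge N_0$.
\begin{enumerate}[label=(\roman*)]
\item The spectrum of $-\Delta_q$ consists of the simple eigenvalue $0$, a simple eigenvalue $\lambda\in[c/N,C/N]$, and a remainder contained in $[(1+c)\lambda,\infty)$.
\item Let $\Lambda_1$ be the first nonzero eigenvalue of the form $\int_0^T\dot a^2\,r/I\dd t$ on $L^2(r)$. Its normalised eigenfunction $a$ can be taken strictly increasing, and for one of the two signs of $l$,
\begin{equation}
|\lambda/\Lambda_1-1|+\E\big(l(X)-a(\tau)\big)^2\le C\,\frac{\log N}{N}.
\end{equation}
\item For this sign,
\begin{equation}
\E\big[\tau^2(T-\tau)^2(\hat t-\tau)^2+(\hat t-\tau)^4\big]\le C\,\frac{\log N}{N}.
\end{equation}
\item Every measurable $\theta:\R^n\to\R$ satisfies $\E[\tau^2(T-\tau)^2(\theta(X)-\tau)^2]\ge c/N$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:spectral}.\end{proof}

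The function $\theta$ in (iv) may use the true potential. Up to the logarithm, the spectral ordering does as well without it. Part (ii) also suggests why treating such data as a curve can succeed: the snapshot fills $\R^n$, but its slowest mode is that of an interval.

\subsection{Recovering the Drift}

With ordering $l$, unit diffusion and density normalisation $\alpha=\frac12$, the limiting generator of an ODK is $\Delta+(\nabla\log q+s\nabla l)\cdot\nabla$, where the scalar field $s$ is a speed to be chosen \cite{odk}. The next theorem gives the speed in closed form.

\begin{theorem}[Reconstruction of the Drift]\label{thm:drift}
Under the assumptions and with the sign of Theorem \ref{thm:order}, define
\begin{equation}\label{eq:muhat}
\hat\mu=\nabla\log q(X)+\frac{r(\hat t)}{\lambda\,Y(\hat u)}\,\nabla l(X),\qquad Y(u)=\int_u^1l^*(v)\dd v .
\end{equation}
Then
\begin{equation}
\E\big[\hat u^2(1-\hat u)^2\,|\hat\mu+\nabla U(X)|\big]\le C\log N .
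\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:spectral}.\end{proof}

The error is measured in the Euclidean norm of $\R^n$, in which the drift may have size $\sqrt N$. The sampling law enters \eqref{eq:muhat} only through the factor $r(\hat t)$. To this accuracy, the snapshot alone therefore determines the drift up to one function of one variable.

\subsection{Identifiability}

For a vector field $v$, write $\|v\|_*=\sup_x|v(x)|/(1+|x|)$.

\begin{theorem}[Identifiability Far from Equilibrium]\label{thm:ident}
Let $U,\tilde U\in\cU_N$ be active, and suppose that they produce the same snapshot from the same initial law and the same $r$. Let $N\ge N_0$.
\begin{enumerate}[label=(\roman*)]
\item If $r$ is of exponential-tail type, then $\nabla U=\nabla\tilde U$.
\item If $r$ is of bounded type and $T_0<T$, then, with $C,c,N_0$ depending also on $T_0$,
\begin{equation}\label{eq:expsmall}
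\int_0^{T_0}\!\!\int|\nabla U-\nabla\tilde U|^2p_t\dd t\le Ce^{-cN^{1/3}}\|\nabla U-\nabla\tilde U\|_*^2 .
\end{equation}
In particular, the relative entropy of the path law of $U$ with respect to that of $\tilde U$ on $[0,T_0]$ is at most $Ce^{-cN^{1/3}}$.
\item If $r$ is of bounded type and $U-\tilde U$ is a polynomial of degree at most two, then $\nabla U=\nabla\tilde U$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:ident}.\end{proof}

The two potentials need not be close, generic or analytic. Part (i) is exact nonparametric uniqueness for a finite value of $N$. Part (ii) concerns the sampling scheme of \cite{odk}, and there we prove uniqueness only up to an exponentially small error. Since \eqref{eq:expsmall} is homogeneous in $U-\tilde U$, it gives exact uniqueness in any family on which its two norms are comparable up to a power of $N$. Part (iii) is one instance.

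\subsection{Stability and Finite Samples}

An approximate form of identifiability needs no activity assumption.

\begin{theorem}[Stability]\label{thm:stab}
Let $r$ be of bounded type. For all $U,\tilde U\in\cU_N$, with snapshots $q,\tilde q$,
\begin{equation}
\frac1N\int|\nabla U-\nabla\tilde U|^2q\le C\Big(\TV(q,\tilde q)+\frac1N\Big)^{1/12}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:compare}.\end{proof}

With $N$ proportional to $n$, the mean squared error per coordinate between any two drifts with the same snapshot thus tends to zero as $n\to\infty$. The theorem also applies to the continuum version of the $L_q$ objective.

\begin{corollary}
Let $r$ be of bounded type and let $\mathcal V\subset\cU_N$ be a finite set containing $U$. Let $\hat U\in\mathcal V$ maximise the likelihood of $m$ independent samples from $q$. With probability at least $1-\delta_0$,
\begin{equation}
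\frac1N\int|\nabla\hat U-\nabla U|^2q\le C\Big(\frac{\log(|\mathcal V|/\delta_0)}{m}\Big)^{1/24}+CN^{-1/12}.
\end{equation}
\end{corollary}
\begin{proof}
By Markov's inequality, a candidate with snapshot $\tilde q$ has likelihood at least that of $U$ with probability at most $(\int\sqrt{q\tilde q})^m\le\exp(-m\TV(q,\tilde q)^2/2)$. Take a union bound and apply Theorem \ref{thm:stab}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{proposition}[Criteria for Activity]\label{prop:active}
Let $U\in\cU_N$ and $0<t\le T$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For any $1$-Lipschitz $g$, we have $I(t)\ge e^{-2LT}\big|\frac{\mathrm d}{\mathrm ds}\E g(X_s)|_{s=T}\big|^2$.
\item If $\sigma=0$ and $LT\le\frac18$, then $I(t)\ge n/(8T)$.
\item If $\sigma=0$ and $U(x)=\sum_iV(x_i)$ for a fixed $V$, then $I(t)\ge c_Vn$, where $c_V>0$ depends on $V$ and $T$.
\item $I(t)^{1/2}\ge e^{-LT}|\nabla U(0)|-C\sqrt n$.
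\end{enumerate}
\end{proposition}
\begin{proof}
We use the facts collected in Appendix \ref{app:single}. The gradient bound gives $I(T)\le e^{2LT}I(t)$, so (i) follows from \eqref{eq:speed}.

For (ii), integration by parts gives $I(t)\ge\int|\nabla\log p_t|^2p_t-2Ln$. By the Cram\'er--Rao inequality and Lemma \ref{lem:basic}(b), the integral is at least $n/(2te^{2Lt})$.

For (iii), $I$ is $n$ times its one-dimensional counterpart $I_1$. The functions $p_te^V$ lie in $L^2(e^{-V})$, where the one-dimensional semigroup is injective. So $I_1(T)=0$ would make every $p_t$ stationary, which is impossible from a point source.

For (iv), $I(t)^{1/2}\ge|\E\nabla U(X_t)|$. The noiseless flow $x_t$ from $0$ satisfies $|\nabla U(x_t)|\ge e^{-Lt}|\nabla U(0)|$, and $\E|X_t-x_t|\le C\sqrt n$.
\end{proof}

By (i), activity holds whenever some Lipschitz observable is still moving at speed of order $\sqrt N$ at time $T$. By (ii), for a point source and a short window it holds for every potential once $N$ is proportional to $n$. Part (iii) covers arbitrarily many double-well coordinates over any fixed window.

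Part (iv) covers weak noise in any fixed dimension. Consider $\mathrm dZ=-\nabla V(Z)\dd t+\rho\dd W$ started at $z_0$, with $\nabla^2V$ bounded and $\nabla V(z_0)\ne0$. Rescaling to \eqref{eq:sde} leaves the Hessian unchanged and gives $|\nabla U(0)|^2=2|\nabla V(z_0)|^2/\rho^2$. The potential is therefore active, with $N\asymp\rho^{-2}$, for all small $\rho$.

For an explicit case, take $U=0$, $\sigma=0$ and $r$ uniform, so that $I(t)=n/(2t)$. Let $j$ be the first positive zero of the Bessel function $J_1$. Theorem \ref{thm:order} gives $\lambda\sim j^2/(2nT)$, and $l(X)$ is close to a multiple of $J_0(j\sqrt{\tau/T})$. The order is recovered although the mean of the population never moves.

\section{Conclusion}

For active gradient diffusions with large $N$, a pooled snapshot contains the ordering that an ODK needs, and this ordering is its first diffusion component. Knowledge of the sampling law then supplies the speed. The same concentration of time given state makes the potential identifiable, exactly for sampling laws with an exponential tail and up to an exponentially small error on a bounded window.

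\paragraph{Limitations:} We do not settle the conjecture of \cite{odk} in full. The noise level is assumed known, we say nothing about small $N$, and exact uniqueness for general potentials on a bounded window is not proved. The initial population is homogeneous and the constants grow with $LT$, so a split into macroscopically distinct lineages is not covered. Theorems \ref{thm:order} and \ref{thm:drift} concern the population operator, and we do not bound the number of samples that a graph Laplacian needs to approximate it. The exponents $1/3$ and $1/12$ are not claimed to be sharp.

\paragraph{Future Directions:} The obstacle to exact uniqueness on a bounded window is the boundary term at time $T$ in \eqref{eq:weak}. It is also natural to ask whether branching populations have the low spectrum of a tree, and whether the results extend to state-dependent noise.

\appendix
\numberwithin{equation}{section}
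\section{Proofs of Main Results}\label{app}

We write $A\lesssim B$ for $A\le CB$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Dots denote derivatives in time. We set
\[
b_t=\sigma^2+2t,\qquad\varphi=\log q+U,\qquad\alpha_g(t)=\int g\,p_t .
\]

\subsection{Estimates for a Single Process}\label{app:single}

Let $\cL=\Delta-\nabla U\cdot\nabla$, with semigroup $\cP_t$. The following consequences of $\nabla^2U\ge-L$ are standard \cite{bgl,bobkov}. For $0<t\le T$:
\begin{itemize}[noitemsep]
\item the gradient bound $|\nabla\cP_tg|\le e^{Lt}\cP_t|\nabla g|$ holds;
\item each transition kernel satisfies the log-Sobolev inequality $\Ent(g^2)\le2K\int|\nabla g|^2$ with $K=2te^{2Lt}$;
\item for $0\le g\le1$ not almost everywhere zero, $\sqrt{-\log\cP_tg}$ is $Ct^{-1/2}$-Lipschitz, by the reverse local log-Sobolev inequality;
\item $\KL(\mu\cP_t\,|\,\mu'\cP_t)\le CW_2(\mu,\mu')^2/t$.
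\end{itemize}
A log-Sobolev inequality with constant $K$ implies the Poincar\'e inequality with constant $K$. It also implies $\|g-\E g\|_k\le\sqrt{kK}\,\|\nabla g\|_k$ for $k\ge2$ \cite{aida}.

The densities $p_t$ are smooth and positive, with $\partial_tp_t=\diver(p_t\nabla\varphi_t)$ and $\dot F=-I$ \cite[Chapter 11]{ags}. By cutting off and mollifying, for any $g$ in the domain of $\cE$ the function $\alpha_g$ has a locally absolutely continuous version on $(0,T]$, with
\begin{equation}\label{eq:speed}
\dot\alpha_g=-\int\nabla g\cdot\nabla\varphi_t\,p_t,\qquad\dot\alpha_g^2\le I(t)\int|\nabla g|^2p_t .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $U\in\cU_N$, $0<t\le T$ and $k\ge2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\|X_t\|_k+\|\nabla U(X_t)\|_k\lesssim\sqrt{N+k}$ and $\|\nabla\varphi_t(X_t)\|_k\lesssim\sqrt{(N+k)/b_t}$. In particular $I(t)\lesssim N/b_t$.
\item $p_t$ satisfies the log-Sobolev inequality with constant $b_te^{2Lt}$.
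\item $F(t)=-\frac n2\log(2\pi eb_t)+\E U(X_0)+O(Nt)$.
\item $\TV(p_t,p_{t+s})\lesssim N\sqrt{s/b_t}$ whenever $t+s\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound in (a) follows from Gr\"onwall's inequality. For the second we integrate by parts as in \cite{wang}. Shifting the path by a multiple of $s\mapsto(b_s/b_t)e$, for a fixed vector $e$, and differentiating the Girsanov density gives
\begin{equation}\label{eq:score}
\nabla\log p_t(X_t)=-\frac{\E[M_t\mid X_t]}{b_t},\qquad M_t=X_0+\frac1{\sqrt2}\int_0^t\big(2I_n+b_s\nabla^2U(X_s)\big)\dd W_s .
\end{equation}
The integrand has operator norm at most $2+Lb_t$. It\^o's formula therefore gives $\|M_t\|_k^2\lesssim(n+k)b_t$, which proves (a). It also gives $\E|M_t|^2\le nb_t(1+Ct)$ and $\E M_tM_t^\top\le Cb_tI_n$.

For (b), split the entropy by conditioning on $X_0$. Apply the inequality for the transition kernel to one part, and the Gaussian inequality with the gradient bound to the other.

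For (c), part (b) bounds the covariance of $p_t$ by $b_te^{2Lt}I_n$, so its differential entropy is at most $\frac n2\log(2\pi eb_t)+nLt$. Stam's inequality and $\int|\nabla\log p_t|^2p_t\le n(1+Ct)/b_t$ give the matching lower bound. Finally, $|\dot\alpha_U|=|\E\cL U(X_t)|\lesssim N$.

For (d), the Girsanov and Pinsker inequalities show that the laws of $X_{t+s}$ and $X_t+\sqrt2(W_{t+s}-W_t)$ are within $C\sqrt{Ns}$ in total variation. A shift by $z$ changes $p_t$ in $L^1$ by at most $|z|\int|\nabla p_t|\lesssim|z|\sqrt{n/b_t}$. Now average over the Gaussian shift.
\end{proof}

The next lemma says that $\varphi$ is a clock.

\begin{lemma}\label{lem:clock}
Let $U\in\cU_N$ and $\ell_t=\log(2+N/b_t)$.
\begin{enumerate}[label=(\roman*)]
\item For $0<t\le T$, we have $|\E\varphi(X_t)-F(t)|\lesssim\ell_t$ and $\E(\varphi(X_t)-F(t))^2\lesssim N+\ell_t^2$. For $t_0\le T/4$ and $t\ge t_0$, the same holds with $q$ replaced by $\int_{t_0}^Trp_s\dd s$.
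\item Let $\max(2,\log N)\le k\le N$. With probability at least $1-e^{-k}$,
\[
|\varphi(X_t)-F(t)|\le C\sqrt{kN}\quad\text{if }e^{-k}\le t\le T,\qquad\varphi(X_t)\le F(T)+C\sqrt{kN}\quad\text{if }t>T .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}(a) and (b), $\|\varphi_t(X_t)-F(t)\|_k\lesssim\sqrt{k(N+k)}$ for $t\le T$. It remains to control $\varphi-\varphi_t=\log(q/p_t)$.

Since $\E(q/p_t)(X_t)\le1$, we have $\Prob(\log(q/p_t)(X_t)>y)\le e^{-y}$ for every $t>0$. For the lower tail let $t\le T$, $\mathcal A=\{q<e^{-y}p_t\}$ and $s=e^{-y/2}$; we may assume $s\le T/4$. As $q(\mathcal A)\le e^{-y}$, some $t'$ has $p_{t'}(\mathcal A)\lesssim e^{-y}/s$, where $t'\in[t,t+s]$ if $t\le T/2$ and $t'\in[t-s,t]$ otherwise. Lemma \ref{lem:basic}(d) gives $p_t(\mathcal A)\lesssim Nb_t^{-1/2}e^{-y/4}$. These tail bounds prove (i), and (ii) for $t\le T$.

For $t>T$, the measure $e^{-U}\dd x$ is invariant, so $\int(p_t-e^{z-U})_+$ is nonincreasing in $t$ for each $z$. Hence
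\[
(1-e^{-1})\,\Prob(\varphi_t(X_t)>z+1)\le\int(p_T-e^{z-U})_+\le\Prob(\varphi_T(X_T)>z).
\]
Combine this with the upper tail of $\log(q/p_t)$.
\end{proof}

\subsection{The Spectral Ordering and the Drift}\label{app:spectral}

Put $\varepsilon=\log N/N$. We also view functions of time as functions of the rank $u=R(t)$, and use primes for derivatives in $u$. The form in Theorem \ref{thm:order}(ii) becomes
\[
D(\alpha)=\int_0^1\frac{(\alpha')^2}{\beta}\dd u\quad\text{on }L^2(0,1),\qquad\beta=\frac I{r^2},\qquad cN\le\beta(u)\le\frac{CN}u .
\]

\begin{lemma}\label{lem:1d}
The first two nonzero eigenvalues of $D$ satisfy $\Lambda_1\asymp1/N$ and $\Lambda_2-\Lambda_1\gtrsim1/N$. The first normalised eigenfunction $a$ can be chosen so that, with $y(u)=\int_u^1a$,
\[
|a|\le C,\qquad y(u)\asymp u(1-u),\qquad a'=\Lambda_1\beta y\gtrsim u(1-u).
\]
\end{lemma}
\begin{proof}
Since $D(\alpha)\gtrsim N^{-1}\int u(\alpha')^2$, the spectrum is discrete. The substitution $a=-y'$ identifies the nonzero eigenvalues with those of the Dirichlet problem $-y''=\Lambda\beta y$ on $(0,1)$. The bounds on $\beta$ and Hardy's inequality give $\Lambda_1\asymp1/N$. The Dirichlet ground state $y$ is positive, hence concave.

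The normalisation $\int a^2=1$ gives $y\le\sqrt u$, so $0\le a'\lesssim u^{-1/2}$ and $a$ is bounded. Thus $y\lesssim u(1-u)$ and $a'\lesssim1$. Next, $1=\int a'y\lesssim\max y$, so concavity gives $y\gtrsim u(1-u)$.

Write the second Dirichlet eigenfunction as $y\zeta$, so that $\int\beta y^2\zeta=0$. The ground state identity gives $(\Lambda_2-\Lambda_1)\int\beta y^2\zeta^2=\int y^2(\zeta')^2$. As $\beta y^2\lesssim N$, Hardy's inequality gives
\[
\int\beta y^2\zeta^2\lesssim N\int\big(\zeta-\zeta(\tfrac12)\big)^2\lesssim N\int u^2(1-u)^2(\zeta')^2\lesssim N\int y^2(\zeta')^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
\emph{Step 1: lower bounds.} By \eqref{eq:speed} and the Poincar\'e inequality for each $p_t$,
\begin{equation}\label{eq:twoscale}
D(\alpha_g)\le\cE(g),\qquad\int_0^1\alpha_g^2\le\int g^2q\le\int_0^1\alpha_g^2+C\cE(g).
\end{equation}
By the min--max principle, the values $0,\lambda,\lambda_2,\dots$ of $\cE$ satisfy $\lambda\ge\Lambda_1/(1+C\Lambda_1)$ and $\lambda_2\ge\Lambda_2/(1+C\Lambda_2)$.

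\emph{Step 2: a test function.} Let $B(t)=y(R(t))/r(t)$, so that $\dot a=\Lambda_1BI$. Define $\bar B:\R\to\R$ by $\bar B(F(t))=B(t)$, and $\bar B=0$ outside the range of $F$ on $(0,T]$. The function $B$ is Lipschitz and vanishes at $0$ and $T$, and $|\dot F|\ge\kappa N$. So $\bar B$ is bounded and $C/N$-Lipschitz. Set
\[
A(z)=a|_{t=T}-\Lambda_1\int_{F(T)}^z\bar B,\qquad G(z)=\int_{F(T)}^z\bar B^2 .
\]
Both functions are bounded, and $A(F(t))=a(t)$. Our test function is $A(\varphi)$.

To avoid the singularity of a point source, first use $q^\circ=\int_{t_0}^Trp_t\dd t$ and $\varphi^\circ=\log q^\circ+U$. Then $q^\circ\nabla\varphi^\circ=\int_{t_0}^Trp_t\nabla\varphi_t\dd t$, and $\int|\nabla\varphi^\circ|^2q^\circ<\infty$ by Jensen's inequality. With $\gamma(t)=\E G(\varphi^\circ(X_t))$, equation \eqref{eq:speed} gives the exact identity
\[
\int\bar B(\varphi^\circ)^2|\nabla\varphi^\circ|^2q^\circ=-\int_{t_0}^Tr\dot\gamma=r(t_0)\gamma(t_0)-r(T)\gamma(T)+\int_{t_0}^T\dot r\gamma .
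\]
The derivative of $G$ is bounded and $C/N$-Lipschitz. Taylor's formula and Lemma \ref{lem:clock}(i) give $|\gamma(t)-G(F(t))|\lesssim\ell_t+\ell_t^2/N$. At the left endpoint we use only $\gamma(t_0)\le\sup G=\lim_{t\to0}G(F(t))$. Integrating by parts back, the upper limit of the right side as $t_0\to0$ is at most
\[
\int_0^TrB^2I\dd t+C\log N=\Lambda_1^{-1}+C\log N .
\]
Now $q^\circ$ increases to $q$ and $A(\varphi^\circ)\to A(\varphi)$ boundedly. By lower semicontinuity, $A(\varphi)$ is in the domain of $\cE$ and $\cE(A(\varphi))\le\Lambda_1(1+C\varepsilon)$.

The same Taylor estimate gives $|\E A(\varphi(X_t))-a(t)|\lesssim(\ell_t+\ell_t^2/N)/N$. So the variance of $A(\varphi)$ under $q$ is at least $1-C\varepsilon$, and $\lambda\le\Lambda_1(1+C\varepsilon)$. With Step 1 and Lemma \ref{lem:1d}, this proves (i) and the eigenvalue bound in (ii).

\emph{Step 3: the eigenfunction.} The function $\alpha_l$ has mean zero. Write $\alpha_l=c_1a+\alpha^\perp$ orthogonally, and choose the sign of $l$ so that $c_1\ge0$. By \eqref{eq:twoscale}, $\int\alpha_l^2\ge1-C\lambda$ and
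\[
\lambda\ge D(\alpha_l)\ge\Lambda_1\int\alpha_l^2+(\Lambda_2-\Lambda_1)\int(\alpha^\perp)^2 .
\]
Hence $\int(\alpha^\perp)^2\lesssim\varepsilon$ and $c_1\ge1-C\varepsilon$. Since $\E(l(X)-a(\tau))^2=2-2c_1$, part (ii) follows.

\emph{Step 4: ranks.} Let $u=R(\tau)$, and view $a$ as a function of the rank. The functions $l^*$ and $a$ are the quantile functions of $l(X)$ and $a(u)$. The monotone coupling minimises the $L^2$ distance, so $\|l^*-a\|_{L^2(0,1)}\lesssim\sqrt\varepsilon$. Put $\xi=|a(\hat u)-a(u)|$. As $l^*(\hat u)=l(X)$, the triangle inequality and Lemma \ref{lem:1d} give
\begin{equation}\label{eq:xi}
\|\xi\|_2\lesssim\sqrt\varepsilon,\qquad\xi\gtrsim|\hat u-u|\,\big(u(1-u)+\hat u(1-\hat u)+|\hat u-u|\big).
\end{equation}
Since $R$ is bi-Lipschitz on $[0,T]$, this proves (iii).

\emph{Step 5: optimality.} For $t\in[T/3,2T/3]$ and small $s$, we have $W_2(p_{t/2},p_{t/2+s})\le\int_{t/2}^{t/2+s}\sqrt I\lesssim s\sqrt N$. Hence $\KL(p_t|p_{t+s})\lesssim Ns^2$, and $\TV(p_t,p_{t+s})\le\frac12$ for $s=cN^{-1/2}$. It follows that $\E(\theta(X_t)-t)^2+\E(\theta(X_{t+s})-t-s)^2\gtrsim s^2$. Integrating in $t$ proves (iv).
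\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:drift}]
Let $v=-\nabla\varphi_\tau(X)$, so that $\E[v\mid X]=-\nabla U(X)-\nabla\log q(X)$. Since $\Lambda_1B=\dot a/I$, expanding the square and using \eqref{eq:speed} gives
\begin{equation}\label{eq:gradclose}
\E\big|\nabla l(X)-\Lambda_1B(\tau)v\big|^2=\lambda-2c_1\Lambda_1+\Lambda_1\lesssim\varepsilon/N .
\end{equation}
By Step 4, $|Y-y|\lesssim\sqrt\varepsilon$. The function $Y$ is concave and vanishes at $0$ and $1$, so $Y(u)\gtrsim u(1-u)$. Put $\omega=\lambda Y(\hat u)/r(\hat t)$ and $\varpi=\hat u(1-\hat u)$. Then $\omega\gtrsim\varpi/N$. Since $B$ is Lipschitz, \eqref{eq:xi} gives $\varpi|\omega-\Lambda_1B(\tau)|\lesssim(\sqrt\varepsilon+\xi)/N$. With \eqref{eq:gradclose},
\[
\E\Big[\varpi^2\Big|\frac{\nabla l(X)}\omega-v\Big|\Big]\lesssim N\,\E\big[\varpi|\nabla l(X)-\omega v|\big]\lesssim\sqrt{N\varepsilon}+\E\big[(\sqrt\varepsilon+\xi)|v|\big].
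\]
The variable $\xi$ is bounded and $I(t)\lesssim N/t$. Splitting at $\tau=1/N$, the last expectation is at most a constant times
\[
\int_0^{1/N}\sqrt I\dd t+\sqrt\varepsilon\Big(\int_{1/N}^TI\dd t\Big)^{1/2}\lesssim\log N .
\]
To finish, condition on $X$ and on the tie-breaking, and apply Jensen's inequality.
\end{proof}

\subsection{Comparing Two Potentials}\label{app:compare}

Let $U,\tilde U\in\cU_N$, and mark objects belonging to $\tilde U$ with a tilde. Put $w=\tilde U-U$, normalised by $w(0)=0$, and $\delta=\TV(q,\tilde q)$. Let $Q,\tilde Q$ be the two joint laws of time and state. Fix $c_0\in(0,1]$ and set
\[
k=c_0N^{1/3},\qquad\eta=\sqrt{k/N}+\delta^{1/3}.
\]
We take $N$ large depending on $c_0$. Implicit constants do not depend on $c_0$.

\begin{lemma}[Synchronisation]\label{lem:sync}
Suppose $\eta$ is smaller than a suitable constant. Couple $(\tau,X)\sim Q$ and $(\tilde\tau,\tilde X)\sim\tilde Q$ in any way with $\Prob(X\ne\tilde X)=\delta$.
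\begin{enumerate}[label=(\roman*),noitemsep]
\item If $r$ is of bounded type, then $\sup_{[0,T]}|\alpha_w-\tilde\alpha_w|\lesssim N\eta^{1/4}$.
\item If both potentials are active and $\delta=0$, then $|\tau\wedge T-\tilde\tau\wedge T|\lesssim\eta$ outside an event of probability $Ce^{-k}$. Here $r$ may be of either type.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_w$, $\tilde\alpha=\tilde\alpha_w$ and $H=\tilde F-\tilde\alpha$. Since $|\cL w|+|\tilde\cL w|\lesssim N+|x|^2$, the functions $\alpha,\tilde\alpha$ are $CN$-Lipschitz on $[0,T]$, and they agree at $0$. Lemma \ref{lem:basic} gives $H(t)-F(t)=O(Nt)$ and $|\dot H(t)|\lesssim N/t$. It also gives $\|w(X_t)-\alpha(t)\|_k\lesssim\sqrt{kN}$.

Together with Lemma \ref{lem:clock}(ii), this yields a number $K=CN\eta$ and an event $\mathcal G$, with $\Prob(\mathcal G^c)\lesssim\delta+e^{-k}\lesssim\eta^3$, on which the following hold:
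\begin{itemize}[noitemsep]
\item $X=\tilde X$ and $|\tilde\varphi-\varphi-w|(X)=|\log(\tilde q/q)|(X)\le1$;
\item $|\varphi(X)-F(\tau)|+|w(X)-\alpha(\tau)|\le K$ if $\tau\le T$, and $\varphi(X)\le F(T)+K$ if $\tau>T$;
\item the same bounds hold for the second model.
\end{itemize}
Consequently, on $\mathcal G$,
\begin{align}
\tilde\tau\le T&\implies H(\tilde\tau)\le F(\tau\wedge T)+3K,\label{eq:G1}\\
\tau,\tilde\tau\le T&\implies|H(\tilde\tau)-F(\tau)|+|\tilde\alpha(\tilde\tau)-\alpha(\tau)|\le5K.\label{eq:G2}
\end{align}
Let $\eta'=\sqrt\eta$ in case (i) and $\eta'=\eta$ in case (ii). We claim that, for a large constant $C_2$,
\begin{equation}\label{eq:claim}
F(t)+\alpha(t)\ge\tilde F(t)-CN\eta'\qquad(0<t\le T-C_2\eta).
\end{equation}
For $t\le\eta$ this follows from $F+\alpha-\tilde F=O(Nt)$. For $t>\eta$, put $z=F(t)+3K$. Let $s$ be the first time in $[\eta^2,T]$ at which $H\le z$, or $s=T$ if there is none.

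By \eqref{eq:G1}, on $\mathcal G$ the event $\tilde\tau\in[\eta^2,s)$ forces $\tau<t$. Both times have law $r$, so $R(s)-R(\eta^2)\le R(t)+C\eta^3$. Thus $s\le t+C\eta^2<T$, and so $H(s)\le z$. As $\tilde F$ is nonincreasing and $\tilde I\lesssim N/\eta$ on $[t,T]$,
\begin{equation}\label{eq:half}
\tilde F(t)\le\tilde F(s)+CN\eta\le F(t)+\tilde\alpha(s)+CN\eta .
\end{equation}

We next find $t'\le T$ with $|F(t')-F(t)|+|\alpha(t')-\tilde\alpha(s)|\lesssim N\eta$. If $s=\eta^2$, take $t'=s$. Then $F(t)\le F(t')\le H(s)+CN\eta^2\le F(t)+CN\eta$, and $\alpha(s)-\tilde\alpha(s)=O(N\eta^2)$.

Otherwise $H(s)=z$. For large $C$, the event $\{s\le\tilde\tau\le s+C\eta^3\}$ is more probable than $\mathcal G^c$, so we may pick an outcome in its intersection with $\mathcal G$. For this outcome $H(\tilde\tau)=z+O(N\eta)$, and \eqref{eq:G1} gives $F(\tau\wedge T)\ge F(t)-CN\eta$. In case (i), $\tau\le T$ automatically. In case (ii), $F(t)-F(T)\ge\kappa C_2N\eta$, which forces $\tau<T$ once $C_2$ is large. By \eqref{eq:G2}, we may take $t'=\tau$.

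By \eqref{eq:speed}, $|\dot\alpha|\lesssim\sqrt{NI}$. So $|\alpha(t)-\alpha(t')|\lesssim(N|F(t)-F(t')|)^{1/2}\lesssim N\sqrt\eta$. In case (ii), activity gives $|t-t'|\lesssim\eta$, and the bound improves to $N\eta$. With \eqref{eq:half}, this proves \eqref{eq:claim}.

For (i), exchange the two models to get $\tilde F-\tilde\alpha\ge F-CN\sqrt\eta$. Adding this to \eqref{eq:claim} and using the Lipschitz bound gives $\alpha-\tilde\alpha\ge-CN\sqrt\eta$ on $[0,T]$. On the other hand, the Cauchy--Schwarz inequality gives
\[
\Big|\int_0^Tr(\alpha-\tilde\alpha)\Big|=\Big|\int w(q-\tilde q)\Big|\lesssim N\sqrt\delta .
\]
Hence $\|\alpha-\tilde\alpha\|_{L^1}\lesssim N\sqrt\eta$. A $CN$-Lipschitz function with this $L^1$ norm is bounded by $CN\eta^{1/4}$.

For (ii), on $\mathcal G\cap\{\tau\le T-C_2\eta\}$ we have
\[
\tilde F(\tilde\tau\wedge T)\ge\tilde\varphi(X)-K\ge F(\tau)+\alpha(\tau)-3K\ge\tilde F(\tau)-CN\eta .
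\]
Activity of $\tilde U$ gives $\tilde\tau\wedge T\le\tau\wedge T+C\eta$. This is trivial when $\tau>T-C_2\eta$. The reverse inequality follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Take $c_0=1$. The left side is bounded by Lemma \ref{lem:basic}(a), so we may assume that $N$ is large and $\eta$ is small. We have $\int\cL w\,q=\int_0^Tr\dot\alpha_w$ and $\cL w-\tilde\cL w=|\nabla w|^2$. Integrating by parts in time,
\[
\int|\nabla w|^2q=\int\tilde\cL w\,(\tilde q-q)+r(T)(\alpha_w-\tilde\alpha_w)(T)-\int_0^T\dot r\,(\alpha_w-\tilde\alpha_w).
\]
The first term is $O(N\sqrt\delta)$. The others are $O(N\eta^{1/4})$ by Lemma \ref{lem:sync}(i), and $\eta^{1/4}\lesssim(\delta+1/N)^{1/12}$.
\end{proof}

\subsection{Identifiability}\label{app:ident}

From now on both potentials are active and $q=\tilde q$. Then $Q$ and $\tilde Q$ have the same time marginal and the same state marginal. Put $\bar Q=\frac12(Q+\tilde Q)$ and $h=C_1\sqrt{k/N}$. We choose $C_1$ so large that $h$ bounds the discrepancy in Lemma \ref{lem:sync}(ii) and $\kappa Nh$ exceeds the deviation in Lemma \ref{lem:clock}(ii). Note that
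\[
Nh^2\asymp k,\qquad Nh^3\asymp c_0^{3/2}.
\]

Let $f=-\dot r/r$. Since $\cL g-\tilde\cL g=\nabla w\cdot\nabla g$, integration by parts in time gives
\begin{equation}\label{eq:weak}
\int\nabla g\cdot\nabla w\,q=\int g(x)f(t)\dd(Q-\tilde Q)+r(T)\int g\,(p_T-\tilde p_T)
\end{equation}
for compactly supported Lipschitz $g$. The last term is present only for bounded type.

Define $Z(t)=\int_0^tr(s)\int|\nabla w|^2p_s\dd s$. Girsanov's theorem gives $\KL(p_t|\tilde p_t)\le\frac14\int_0^t\int|\nabla w|^2p_s\dd s$. For both types, $1-R\lesssim r$ on the support of $r$, so $\int_0^{t_1}r\KL(p_t|\tilde p_t)\dd t\lesssim Z(t_1)$. The squared Hellinger distance is at most the relative entropy. The Cauchy--Schwarz inequality therefore gives, for $t_1\le\infty$,
\begin{equation}\label{eq:hell}
\Big|\int_{\{t\le t_1\}}\Psi\dd(Q-\tilde Q)\Big|\lesssim\|\Psi\|_{L^2(\bar Q)}\sqrt{Z(t_1)} .
\end{equation}

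Because the marginals agree, we may subtract from $g(x)f(t)$ any function of $x$ and any function of $t$. The following lemma shows that very little remains.

\begin{lemma}[Separation of Time and State]\label{lem:key}
Let $T/2\le T_1\le T-3h$. Let $f_1$ be a $C$-Lipschitz function on $[0,\infty)$ that vanishes on $[T_1,\infty)$. Let $g$ be locally Lipschitz, with $g$ and $\nabla g$ of polynomial growth and $\cE(g)<\infty$. Put
\[
\Phi(t,x)=g(x)f_1(t)-\int_0^t\alpha_g\dot f_1,\qquad\Psi=\Phi-\E_{\bar Q}[\Phi\mid X].
\]
Then $\int gf_1\dd(Q-\tilde Q)=\int\Psi\dd(Q-\tilde Q)$, and $\|\Psi\|_{L^2(\bar Q)}^2\lesssim c_0^{3/2}\cE(g)$.
\end{lemma}
\begin{proof}
The identity follows from the equality of the marginals. Write $\alpha=\alpha_g$, $\tilde\alpha=\tilde\alpha_g$ and $e(t)=\int|\nabla g|^2(p_t+\tilde p_t)$, so that $\int_0^Te\lesssim\cE(g)$. Let $(\tau,X)\sim\bar Q$, and let $\tau'$ be a conditionally independent copy of $\tau$ given $X$. Lemma \ref{lem:sync}(ii), applied to each pair from $\{U,\tilde U\}$, gives
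\begin{equation}\label{eq:close}
\Prob(|\tau\wedge T-\tau'\wedge T|>h)\lesssim e^{-k}.
\end{equation}
The formula for a conditional variance gives
\begin{equation}\label{eq:var}
\|\Psi\|_{L^2(\bar Q)}^2=\E\Big[\Big(\int_\tau^{\tau'}\big(g(X)-\alpha(t)\big)\dot f_1(t)\dd t\Big)^2;\ \tau<\tau',\ \tau\le T_1\Big].
\end{equation}

\emph{Nearby times.} Partition $[0,T_1]$ into intervals $J$ with lengths in $[h,2h]$. Let $J^+$ be the $2h$-neighbourhood of $J$ in $[0,T]$. Let $c_J$ be the mean of $\alpha$ on $J^+$ and $\tilde c_J$ the mean of $\tilde\alpha$ on $J$. The Cauchy--Schwarz inequality, \eqref{eq:speed} and $I\lesssim N/t$ give
\[
\int_{J^+}(\alpha-c_J)^2\le|J^+|\int_{J^+}t\,\dot\alpha^2\dd t\lesssim Nh\int_{J^+}e ,
\]
and similarly for $\tilde\alpha$. With the Poincar\'e inequality,
\[
\E_Q[(g-c_J)^2;\tau\in J^+]+\E_{\tilde Q}[(g-\tilde c_J)^2;\tilde\tau\in J]\lesssim Nh\int_{J^+}e .
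\]
In a coupling with $X=\tilde X$, the event $\{\tilde\tau\in J,\ \tau\in J^+\}$ has probability $\gtrsim h$. It follows that $(c_J-\tilde c_J)^2\lesssim N\int_{J^+}e$, and hence $\E_{\bar Q}[(g-c_J)^2;\tau\in J]\lesssim Nh\int_{J^+}e$. The part of \eqref{eq:var} with $\tau'\le\tau+2h$ is therefore at most a constant times
\[
\sum_Jh\,\E\Big[\int_{J^+}(g(X)-\alpha(t))^2\dd t;\ \tau\in J\Big]\lesssim Nh^3\sum_J\int_{J^+}e\lesssim c_0^{3/2}\cE(g).
\]

\emph{Distant times.} Let $\mathcal B=\{\tau\le T_1,\ \tau'>\tau+2h\}$, so that $\Prob(\mathcal B)\lesssim e^{-k}$. Let $\alpha_*$ be $\alpha$ or $\tilde\alpha$, according to the component of $\bar Q$ from which $(\tau,X)$ is drawn. The square in \eqref{eq:var} is at most a constant times
\begin{equation}\label{eq:two}
\big(g(X)-\alpha_*(\tau)\big)^2+\int_0^T\big(\alpha_*(\tau)-\alpha(t)\big)^2\dd t .
\end{equation}
By \eqref{eq:speed}, $(\alpha(t)-\alpha(T))^2\lesssim N\log(T/t)\cE(g)$, and likewise for $\tilde\alpha$. The bound on $c_J-\tilde c_J$ for the last interval then gives $(\alpha(T)-\tilde\alpha(T))^2\lesssim N\cE(g)$. So the second term of \eqref{eq:two} is $O(N(1+\log(T/\tau))\cE(g))$, and its expectation on $\mathcal B$ is $O(Ne^{-k/2}\cE(g))$.

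The first term needs more care, since $g$ may be concentrated on the rare event. Let $\zeta_t(x)=\Prob(\tau'>t+2h\mid X=x)$. We claim that, for every $t\le T_1$,
\begin{equation}\label{eq:gain}
\int(g-\alpha(t))^2\zeta_t\,p_t\lesssim e(t)/k ,
\end{equation}
and likewise for the second model. If $b_t<1/k$, this is the Poincar\'e inequality of Lemma \ref{lem:basic}(b).

Suppose $b_t\ge1/k$. For $t'\in[t,t+e^{-k/2}]$ we have $\zeta_t(x)\le\Prob(\tau'\wedge T>t'+h\mid X=x)$. By \eqref{eq:close}, some such $t'$ satisfies $\int\zeta_tp_{t'}\lesssim e^{-k/2}$. Lemma \ref{lem:basic}(d) then gives $\int\zeta_tp_t\le e^{-k/5}$. Since $0\le\zeta_t\le1$, it follows that $\int e^{k\zeta_t/5}p_t\le2$. With $g_0=g-\alpha(t)$, the variational formula for entropy and the log-Sobolev inequality give
\[
\frac k5\int g_0^2\zeta_tp_t\le\Ent_{p_t}(g_0^2)+\log2\int g_0^2p_t\lesssim e(t).
\]
This proves \eqref{eq:gain}. The first term of \eqref{eq:two} thus contributes $O(\cE(g)/k)$. For large $N$, both $1/k$ and $Ne^{-k/2}$ are below $c_0^{3/2}$.
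\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}(i)]
We may assume $T_1\ge T/2$. The function $f_1=f-\nu$ is Lipschitz and vanishes after $T_1$, and it may replace $f$ in \eqref{eq:weak}.

Take for $g$ the truncation of $w$ at levels $\pm M$, multiplied by a cutoff at radius $\varrho$. The gradient of the cutoff is $O(1/\varrho)$ and $\nabla w$ grows linearly, so the cross term vanishes as $\varrho\to\infty$. Now let $M\to\infty$. The right side involves only times up to $T_1$, so it converges, and
\[
\cE(w)=\int wf_1\dd(Q-\tilde Q)<\infty .
\]
Since $Z(\infty)=\cE(w)$, Lemma \ref{lem:key} and \eqref{eq:hell} give $\cE(w)\le Cc_0^{3/4}\cE(w)$. Choose $c_0$ with $Cc_0^{3/4}<1$. Then $\cE(w)=0$, and $\nabla w=0$ because $q>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}(ii)]
We may assume $T_0\ge T/2$. Put $d=(T-T_0)/3$ and fix $t\in[T_0,T_0+d]$.

Call an event \emph{rare} if it has probability $O(e^{-ck})$, and a quantity \emph{negligible} if it is $O(e^{-ck}\|\nabla w\|_*^2)$. Powers of $N$ are absorbed by these bounds. We have $|w(x)|\le\|\nabla w\|_*(1+|x|)^2$. So by Lemma \ref{lem:basic}(a), the integral of $w^2$, $\alpha_w^2$ or $|\nabla w|^2$ over a rare event is negligible. We write $\mathrm{ng}$ for negligible terms.

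\emph{Step 1: a Lipschitz cutoff in time.} Let $\mathcal A=\{\varphi\ge F(t+d)\}$ and $\psi=\cP_d1_{\mathcal A}$, so that $\E\psi(X_s)=p_{s+d}(\mathcal A)$. By Lemma \ref{lem:clock}(ii) and activity, this is at least $1-e^{-k}$ for $s\le t-h$, and at most $e^{-k}$ for $s\ge t+h$.

Let $\chi$ be the piecewise linear function of $\sqrt{-\log\psi}$ that equals $1$ on $[0,1]$ and $0$ on $[\sqrt{k/2},\infty)$. Then $|\nabla\chi|\lesssim k^{-1/2}$. By Markov's inequality, outside a rare event under $Q$,
\[
\chi(X)=1\ \text{ if }\tau\le t-h,\qquad\chi(X)=0\ \text{ if }\tau\ge t+h,\qquad\nabla\chi(X)=0\ \text{ in both cases.}
\]
By Lemma \ref{lem:sync}(ii), the same holds under $\tilde Q$ with $2h$ in place of $h$. Averaging over times just before $T$ and using Lemma \ref{lem:basic}(d) shows that $\{\chi\ne0\}$ is also rare under $p_T$ and $\tilde p_T$.

\emph{Step 2: the energy inequality.} Take $g=\chi\,(w-\alpha_w(t))$, which is admissible in \eqref{eq:weak} by a cutoff argument. Put $S=Z(t+h)-Z(t-h)$. On $[t-h,t+h]$ we have $I\lesssim N$. The Poincar\'e inequality and \eqref{eq:speed} give
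\[
\int(w-\alpha_w(t))^2|\nabla\chi|^2q\lesssim\frac{1+Nh^2}k\,S+\mathrm{ng}\lesssim S+\mathrm{ng}.
\]
Also $\int_{\{\nabla\chi\ne0\}}|\nabla w|^2q\le S+\mathrm{ng}$. Consequently
\begin{equation}\label{eq:lhs}
\cE(g)\lesssim Z(t+h)+\mathrm{ng},\qquad\int\nabla g\cdot\nabla w\,q\ge Z(t-h)-CS-\mathrm{ng}.
\end{equation}

We now bound the right side of \eqref{eq:weak}. Note that $Z(T)\lesssim N\|\nabla w\|_*^2$. The squared norm of $g$ in $L^2(p_T+\tilde p_T)$ is negligible, and the squared Hellinger distance between $p_T$ and $\tilde p_T$ is $O(Z(T))$. So the boundary term is negligible.

Set $T_1=t+2h$. Under $\bar Q$, the function $g$ vanishes after time $T_1$ outside a rare event. By \eqref{eq:hell}, replacing $f$ by $f(\cdot\wedge T_1)$ has a negligible effect. Subtracting the constant $f(T_1)$ has none. Apply Lemma \ref{lem:key} to $f_1=f(\cdot\wedge T_1)-f(T_1)$, and recall that
\[
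\Psi(\tau,X)=\E[\Phi(\tau,X)-\Phi(\tau',X)\mid\tau,X].
\]
When $\tau>t+4h$, the difference vanishes unless $\tau'<T_1$, which is rare by \eqref{eq:close}. So the part of $\Psi$ after time $t+4h$ contributes negligibly. By \eqref{eq:hell}, the rest contributes at most $Cc_0^{3/4}\sqrt{\cE(g)Z(t+4h)}$. With \eqref{eq:lhs},
\[
Z(t-4h)\le C\big(Z(t+4h)-Z(t-4h)\big)+Cc_0^{3/4}Z(t+4h)+\mathrm{ng}.
\]

\emph{Step 3: iteration.} Choose $c_0$ with $Cc_0^{3/4}\le\frac12$, and add $CZ(t-4h)$ to both sides. This gives
\[
Z(t-4h)\le\vartheta Z(t+4h)+\mathrm{ng},\qquad\vartheta=\frac{C+1/2}{C+1}<1 .
\]
Starting from $t-4h=T_0$, we may iterate $\lfloor d/8h\rfloor\asymp N^{1/3}$ times. Therefore $Z(T_0)\lesssim e^{-cN^{1/3}}\|\nabla w\|_*^2$, which is \eqref{eq:expsmall}. The relative entropy of the path laws is a quarter of the left side of \eqref{eq:expsmall}, and $\|\nabla w\|_*^2\lesssim N$.
\end{proof}

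\begin{proof}[Proof of Theorem \ref{thm:ident}(iii)]
Write $\nabla w(x)=\Sigma x+v$. By \eqref{eq:score} and the matrix Cram\'er--Rao inequality, the covariance of $p_t$ is at least $cI_n$ for $t\in[T/4,T/2]$. Since $|\E X_t|^2\lesssim N$, for such $t$ we have
\[
\|\nabla w\|_*^2\lesssim\|\Sigma\|_{\mathrm{HS}}^2+|v|^2\lesssim N\big(\|\Sigma\|_{\mathrm{HS}}^2+|\Sigma\,\E X_t+v|^2\big)\lesssim N\int|\nabla w|^2p_t .
\]
Now \eqref{eq:expsmall} with $T_0=T/2$ gives $\|\nabla w\|_*^2\le CNe^{-cN^{1/3}}\|\nabla w\|_*^2$. Hence $\nabla w=0$ for $N\ge N_0$.
\end{proof}

\end{document}
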